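# Variable-Length Feedback Codes Can Almost Double the Directed Information Rate, but No More

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directed information rate bounds the rate of fixed-length feedback codes. For variable-length codes over channels whose hidden state follows a general process, Heidari, Anastasopoulos and Pradhan replaced it by a supremum over stopping times. This paper determines how much a stopping time can be worth. For finite alphabets and vanishing error probability, the variable-length feedback capacity is at most twice the directed information rate, and the constant two cannot be lowered. For positive transition probabilities, we find the best possible bounds on the capacity and the error exponent in terms of this rate and two one-letter parameters. Both are attained, at all rates, by a channel whose fixed-length capacity equals its directed information rate. We also show that the directed information rate cannot be exceeded when the states are stationary and independent of the input, or when the channel is a time-invariant finite-state channel with a known initial distribution. In both cases we determine the variable-length capacity as a multi-letter harmonic mean, without any ergodicity assumption.

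## I. Introduction

On a discrete memoryless channel (DMC) with feedback, variable-length codes (VLCs) improve reliability but leave the capacity unchanged. Burnashev [2] showed that their optimal error exponent is $C_1(1-R/C)$, where $C$ is the capacity and $C_1$ is the largest relative entropy between two rows of the channel. For channels with memory, the rate of fixed-length codes is bounded by Massey's directed information rate [4],

$$\bar I=\limsup_{n\to\infty}\frac1n\max I(X^n\to Y^n).$$

Heidari, Anastasopoulos and Pradhan [1] studied VLCs over channels with an arbitrary hidden state process. They bounded the variable-length feedback capacity by

$$C_{\rm VL}\le \sup \frac{I(X^T\to Y^T)}{\mathbb E[T]}, \tag{1}$$

with the supremum over input distributions and bounded stopping times, and they gave a bound of Burnashev's form on the error exponent. The right side of (1) is at least $\bar I$. It is not clear from (1) whether the stopping time reflects a gain that codes can realize, how large that gain can be, or what the true capacity is. This paper makes three contributions.

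First, we prove that every channel with finite alphabets satisfies

$$C_{\rm VL}\le C^*:=\frac{C_0}{\sum_{j\ge0}(1-j\bar I/C_0)^+}\le 2\bar I,$$

where $C_0>0$ is the one-letter capacity from the input and state to the output. If the transition probabilities are positive, then also $E(R)\le C_1(1-R/C^*)$.

Second, we prove a matching lower bound. For all positive and finite values of $(\bar I,C_0,C_1)$ that can occur, we construct a channel in the model of [1] that attains both bounds. Its fixed-length capacity is exactly $\bar I$. Thus Massey's bound fails for VLCs, and the stopping time in (1) cannot be removed. The factor two comes from a familiar waiting-time effect: if buses run once an hour, a passenger who arrives at a random time waits half an hour on average.

Third, we prove that $C_{\rm VL}\le\bar I$ for stationary states independent of the input, and for time-invariant finite-state channels with a known initial distribution. For these classes we replace (1) by exact formulas. The formulas are multi-letter, and we do not claim that they are computable.

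Fixed-length feedback capacity is studied in [5]–[7]. Burnashev's exponent was extended to ergodic Markov channels with known state in [8], and bounds for unifilar channels appear in [9]. The approach of [1] was carried to multiple-access channels in [10]. On a DMC, VLCs exceed capacity if the error probability does not vanish [11]; see [12] for recent second-order results. We know of no earlier example in which $\bar I$ is exceeded with vanishing error, and of no earlier general bound on the excess. Harmonic means arise for nonergodic channels without feedback in the work of Verdú and Shamai [13], which is the closest precedent for our exact formulas.

Several ideas are borrowed. The step from capacity to error exponent follows Berlin et al. [14], and our code has the confirmation phase of Yamamoto and Itoh [3]. Letting the controller commit to a time scale is a device known from dynamic programming [15]. The finite-state converse adapts the invariant measures on beliefs of Venel and Ziliotto [16], and the attention to their supports in [17].

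## II. Problem Formulation and Definitions

Logarithms are natural. The alphabets $\mathcal X,\mathcal Y,\mathcal S$ are finite. At time $t$ the state is drawn from $P_t(s_t|s^{t-1},x^{t-1},y^{t-1})$ and the output from $Q(y_t|x_t,s_t)$. Both terminals know these laws, and neither sees the state. The model of [1] is the case in which $P_t$ does not depend on $y^{t-1}$.

**Definition 1.** A VLC consists of a message $W$ uniform on $\{1,\dots,M\}$, encoders $X_t=e_t(W,Y^{t-1})$ for all $t\ge1$, a bounded stopping time $T$ of the output process, and a decision $\hat W(Y^T)$. We write $k=\log M$ and $P_e=\mathbb P\{\hat W\ne W\}$.

**Definition 2.** A rate $R$ is achievable if some sequence of VLCs has $M\to\infty$, $P_e\to0$ and $\liminf k/\mathbb E[T]\ge R$. The capacity $C_{\rm VL}$ is the supremum of the achievable rates. The exponent $E(R)$ is the supremum of $\liminf(-\log P_e)/\mathbb E[T]$ over such sequences. The fixed-length capacity $C_{\rm FL}$ is defined with $T=n$ and with codes for all large $n$.

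Our converses put no restriction on the largest value of $T$. Our codes exist for all large $M$ and have $T=O(k^3)$, so they obey the polynomial bound imposed in [1].

A *code function* is a sequence of maps $f_t:\mathcal Y^{t-1}\to\mathcal X$. Every causal input distribution is generated by a random code function $F$ chosen before transmission, and [5]

$$I(F;Y^n)=I(X^n\to Y^n):=\sum_{t=1}^n I(X^t;Y_t|Y^{t-1}).$$

The definition printed in [1] has $X_t$ in place of $X^t$. We read (1) with Massey's definition, and our proofs do not use the results of [1]. Put

$$I_n=\max_F I(F;Y^n),\qquad \bar I=\limsup_n I_n/n .$$

We call the distributions $Q(\cdot|x,s)$ the *rows*. Let $C_0$ be the capacity of the DMC $(x,s)\mapsto y$, and let $C_1$ be the largest relative entropy between two rows. We assume $C_0>0$. By data processing, $I_n\le nC_0$.

## III. Main Results

For $0\le\rho\le1$ define $g(\rho)=\sum_{j\ge0}(1-j\rho)^+$, so that $g(0)=\infty$.

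**Theorem 1.** *For any channel with states, let $\rho=\bar I/C_0$. Then*

$$C_{\rm VL}\le C^*:=\frac{C_0}{g(\rho)}\le\frac{2\bar I}{1+\rho}. \tag{2}$$

*If $Q$ is positive, then for $0<R<C_{\rm VL}$,*

$$E(R)\le C_1\Big(1-\frac R{C_{\rm VL}}\Big)\le C_1\Big(1-\frac R{C^*}\Big). \tag{3}$$

**Theorem 2.** *Let $V$ be a DMC with positive entries and capacity $C_0>0$, and let $0<\rho\le1$. There is a channel in the model of [1], with $|\mathcal X|+1$ states and the same set of rows as $V$, such that*

$$C_{\rm FL}=\bar I=\rho C_0,\qquad C_{\rm VL}=C^*,\qquad E(R)=C_1\Big(1-\frac R{C^*}\Big)\quad(0<R<C^*).$$

Any positive $Q$ can serve as $V$. Hence no bounds in terms of $(\bar I,C_0,C_1)$ improve on $C^*$ and $C_1(1-R/C^*)$. For $0<\rho<1$ we have $g(\rho)<\sum_j(1-\rho)^j=1/\rho$, so the channel of Theorem 2 has $C_{\rm VL}>\bar I$. If $\rho=1/L$ with $L$ an integer, then

$$\frac{C_{\rm VL}}{C_{\rm FL}}=\frac{2L}{L+1}.$$

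This ratio tends to two. A binary symmetric $V$ and three states suffice.

### A. Stationary states

Suppose that $(S_t)$ is stationary and evolves independently of the inputs and outputs. Let $\Theta$ be its ergodic component. Let $I_n(\theta)$ be the value of $I_n$ for component $\theta$, and put $c(\theta)=\sup_n I_n(\theta)/n$. We use $1/0=\infty$ and $1/\infty=0$.

**Theorem 3.** *For such a channel,*

$$C_{\rm VL}=\frac1{\mathbb E[1/c(\Theta)]}\le\mathbb E[c(\Theta)]=\bar I .$$

In particular, (1) is strict whenever $c(\Theta)$ is not almost surely constant. The proof is in Appendix B.

### B. Finite-state channels

Suppose that $S_1$ has a known law $\mu_1$ and that $(Y_t,S_{t+1})$ is drawn from a fixed kernel $K(y,s'|X_t,S_t)$. For nonempty $B\subseteq\mathcal S$, let $C(B)$ be the value of $C_{\rm FL}$ when $S_1$ is uniform on $B$.

**Definition 3.** A *probe* consists of a finite-valued random variable $\zeta$ shared by the terminals and independent of the channel, inputs that are functions of $(\zeta,Y^{t-1})$, and a bounded stopping time $\tau\ge0$ of $(\zeta,Y^t)$. Its *outcome* is $Z=(\zeta,Y^\tau)$.

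A probe carries no message. It can steer the state and then guess a nonempty set $\hat B(Z)$ that contains it. Let $\Pi$ be the set of limits of the laws of $\hat B$ along sequences of probes and guesses with $\mathbb P\{S_{\tau+1}\notin\hat B\}\to0$.

**Theorem 4.** *For every such finite-state channel,*

$$C_{\rm VL}=\sup_{\pi\in\Pi}\ \frac1{\mathbb E_{B\sim\pi}[1/C(B)]}\le\bar I .$$

Neither positivity nor indecomposability is assumed. The proof is in Appendix C.

## IV. Proof of Theorem 1

The proof compares two constraints. On average, at most $I_t$ nats are delivered by time $t$. Along individual paths, the remaining information cannot arrive much faster than $C_0$ nats per use.

Define $h_t=-\log P(W|Y^t)\ge0$. Then $h_0=k$, and Fano's inequality gives

$$\mathbb E[h_T]=H(W|Y^T)\le\log2+kP_e. \tag{4}$$

**Lemma 1.** *There is a constant $v$, depending only on $Q$, such that for every VLC and every integer $t\ge0$,*

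$$k-I_t\le\mathbb E\big[\min\{k,\,C_0(T-t)^+\}\big]+\Delta,\qquad \Delta:=kP_e+\sqrt{v\,\mathbb E[T]}+3 .$$

*Proof.* Let $P^*$ be the capacity-achieving output law of the DMC $(x,s)\mapsto y$. Every row, and hence every mixture $p$ of rows, has $D(p\|P^*)\le C_0$ [18, Thm. 4.5.1]. Let $v<\infty$ be the maximum of $\sum_y p(y)\log^2(p(y)/P^*(y))$ over these mixtures. By Bayes' rule, $h_{r-1}-h_r=\xi_r+\eta_r$, where

$$\xi_r=\log\frac{P(Y_r|W,Y^{r-1})}{P^*(Y_r)},\qquad \eta_r=\log\frac{P^*(Y_r)}{P(Y_r|Y^{r-1})}.$$

Since $P(\cdot|W,Y^{r-1})$ is a mixture of rows, $\mathbb E[\xi_r|W,Y^{r-1}]\le C_0$. Put

$$A=\sum_{t<r\le T}\big(\xi_r-\mathbb E[\xi_r|W,Y^{r-1}]\big),\qquad N=\sum_{t<r\le T}\eta_r,\qquad N'=h_{t\wedge T}-k .$$

Orthogonality of martingale differences gives $\mathbb E[A^2]\le v\mathbb E[T]$. Optional stopping gives $\mathbb E[e^N]\le1$. Also $\mathbb E[e^{N'}]\le1$, because $\mathbb E[1/P(W|Y^{t\wedge T})]\le M$. As $x^+\le e^x$, both $N^+$ and $(N')^+$ have mean at most one.

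We have both $h_{t\wedge T}=k+N'$ and $h_{t\wedge T}\le C_0(T-t)^++h_T+A+N$. Therefore

$$h_{t\wedge T}\le\min\{k,C_0(T-t)^+\}+h_T+|A|+N^++(N')^+ .$$

Take expectations, and use (4) and $\mathbb E[h_{t\wedge T}]\ge H(W|Y^t)\ge k-I_t$. ∎

Consider a sequence of codes achieving $R>0$. Then $\mathbb E[T]=O(k)$, so $\Delta=o(k)$. Let $\ell=\lceil k/C_0\rceil$. Cutting time into intervals of length $\ell$ gives

$$C_0T=\sum_{j\ge0}C_0\min\{\ell,(T-j\ell)^+\}\ge\sum_{j\ge0}\min\{k,C_0(T-j\ell)^+\}.$$

By Lemma 1,

$$C_0\,\mathbb E[T]\ge\sum_{j\ge0}(k-I_{j\ell}-\Delta)^+ .$$

For each fixed $j$ we have $\limsup I_{j\ell}/k\le j\rho$. Fatou's lemma yields $C_0/R\ge g(\rho)$, which is the first inequality in (2). For $\rho>0$, the trapezoidal rule overestimates the integral of a convex function, so

$$g(\rho)-\tfrac12\ge\int_0^\infty(1-\rho u)^+du=\frac1{2\rho}.$$

This gives the second inequality, which is trivial for $\rho=0$.

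### A. The error exponent

Let $\lambda=\min Q>0$, and let $\tau$ be the minimum of $T$ and the first time at which some message has posterior probability at least $1-1/k$. Decoding at time $\tau$ has error probability at most $P_e+1/k$. By the definition of capacity,

$$\liminf\mathbb E[\tau]/k\ge1/C_{\rm VL}. \tag{5}$$

Let $\Lambda_t=\log\frac{P(W|Y^t)}{1-P(W|Y^t)}$. On $\{W=w\}$ its increment at time $t$ is

$$\log\frac{P(Y_t|W=w,Y^{t-1})}{P(Y_t|W\ne w,Y^{t-1})}.$$

Both laws are mixtures of rows. So the increment is at most $\log(1/\lambda)$, and by joint convexity of relative entropy its mean given $(W,Y^{t-1})$ is at most $C_1$. Hence $\Lambda_\tau\le\log(k/\lambda)$ and

$$\mathbb E[\Lambda_T]\le\log(k/\lambda)+C_1\mathbb E[T-\tau].$$

Put $\varepsilon=\mathbb P\{\hat W\ne W|Y^T\}$. The quantity $\Lambda_T+h_T=-\log(1-P(W|Y^T))$ is nonnegative, and it equals $\log(1/\varepsilon)$ when $\hat W=W$. The function $(1-\varepsilon)\log(1/\varepsilon)$ is convex, so

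$$\mathbb E[\Lambda_T+h_T]\ge(1-P_e)\log(1/P_e).$$

With (4), this gives $(1-P_e)\log(1/P_e)\le C_1\mathbb E[T-\tau]+o(k)$. Divide by $\mathbb E[T]$ and use (5) to obtain (3). ∎

## V. Proof of Theorem 2

### A. The channel

Choose letters $a,b$ with $D(V(\cdot|a)\|V(\cdot|b))=C_1$. Let $\mathcal S=\mathcal X\cup\{*\}$, and put

$$Q(\cdot|x,*)=V(\cdot|x),\qquad Q(\cdot|x,s)=V(\cdot|s)\quad(s\in\mathcal X).$$

The transmitter selects a time scale once. Let $m$ be the first time at which the input differs from $a$, and let $\ell=m^2$. For $j\ge1$, *slot* $j$ is the interval $(m+(j-1)\ell,\ m+j\ell]$. If $m=\infty$, there are no slots.

Let $U$ be a hidden random variable, uniform on $[0,1)$. Slot $j$ is *open* if

$$\lfloor U+j\rho\rfloor>\lfloor U+(j-1)\rho\rfloor .$$

Let $\sigma(t)=\lfloor\sqrt{t-1}\rfloor^2$ be the last square before $t$, and set $X_0=a$. Define

$$S_t=\begin{cases}*&\text{if $t$ lies in an open slot},\\ X_{\sigma(t)}&\text{otherwise.}\end{cases}$$

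Thus open slots pass the input to $V$. At all other times, $V$ is fed a stored input that is refreshed only at square times. The state $S_t$ is a function of $(U,X^{t-1})$, and the outputs depend on $U$ only through the states. Averaging over $U$ therefore gives kernels $P_t(s_t|s^{t-1},x^{t-1})$ as in [1].

Each slot is open with probability $\rho$. The index $J$ of the first open slot satisfies $\mathbb P\{J>j\}=\mathbb P\{U+j\rho<1\}=(1-j\rho)^+$. Hence

$$J\le\lceil1/\rho\rceil,\qquad\mathbb E[J]=g(\rho). \tag{6}$$

### B. Fixed-length codes

Let $F$ be any random code function. Nothing up to time $m$ depends on $U$, so $m$ is independent of $U$. Thus $\mathbb P\{S_t=*\}\le\rho$ for every $t$.

Let $G_t$ record whether $m=t$ and, if $t$ is a square, the letter $X_t$. Then $H(G^n)\le\log(n+1)+\sqrt n\log|\mathcal X|$. Since $F$ is independent of $U$, the chain rule gives

$$I(F;Y^n)\le I(F;G^n,Y^n|U)\le H(G^n)+\sum_{t=1}^n I(F;Y_t|U,G^t,Y^{t-1}).$$

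The conditioning in the last term determines $S_t$. The conditional information is zero if $S_t\ne*$, and at most $C_0$ otherwise. Therefore

$$I_n\le\rho C_0n+O(\sqrt n). \tag{7}$$

For the lower bound, send $b$ first, so that $\ell=1$. Follow it with a random codeword whose letters are independent with the capacity-achieving input law of $V$. As $U$ varies, the set $\mathcal O$ of open times up to $n$ takes at most $n$ values, each of size at least $\rho(n-1)-1$. The decoder seeks the unique codeword $x$ such that, for one of these sets,

$$\sum_{t\in\mathcal O}\log\frac{V(Y_t|x_t)}{P^*(Y_t)}\ge n(\rho C_0-\delta).$$

The true codeword passes with probability tending to one, by the law of large numbers. For an independent codeword the exponential of the sum has mean one, so it passes with probability at most $ne^{-n(\rho C_0-\delta)}$. All rates below $\rho C_0$ are therefore achievable. With (7) and Fano's inequality, $C_{\rm FL}=\bar I=\rho C_0$.

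### C. Variable-length codes

A single bit can be sent whether or not the slots are open. To send a *signal of length $n$* after time $t$, let $t'$ be the first square above $t$, and repeat one letter, $a$ or $b$, from time $t+1$ to time $t'+n$. Given the past, the last $n$ outputs are independent with law $V(\cdot|a)$ or $V(\cdot|b)$, respectively. The overhead $t'-t$ is at most $2\sqrt t+1$. Maximum-likelihood detection of the letter fails with probability $e^{-\Omega(n)}$.

Fix $0<R<C^*$. Take $\delta\in(0,C_1)$ so small that $\beta:=1/R-(1+\delta)/C^*>0$. Take a block code for $V$ with $M$ messages, length $\lceil(1+\delta/2)k/C_0\rceil$ and maximal error probability $e^{-\Omega(k)}$ [18, Ch. 5]. The VLC has four phases.

1. *Selection.* Send $m-1$ letters $a$ and then $b$, where $m=\lceil\sqrt{(1+\delta)k/C_0}\,\rceil$.

2. *Data.* In each slot, send the codeword of $W$. The receiver makes a tentative decision, which the transmitter learns by feedback. The transmitter reports whether it is correct by a signal of length $\lceil\sqrt k\rceil$, and fills the rest of the slot with $a$. For large $k$, the codeword and the report fit in the slot. The phase ends after the first slot whose report is read as "correct", and at the latest after slot $\lceil1/\rho\rceil$.

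3. *Confirmation.* Send a signal of length $\lceil\beta k\rceil$, using $a$ if the last tentative decision is correct and $b$ otherwise. The receiver accepts that decision and stops if the log-likelihood ratio of $a$ against $b$ is at least $(C_1-\delta)\beta k$.

4. *Retransmission.* If the receiver does not accept, send each of the $\lceil\log_2M\rceil$ message bits by a signal of length $\lceil k^2\rceil$, and stop.

Suppose that all reports are read correctly and that the block code succeeds in slot $J$ if that slot is reached. Then the data phase ends by slot $J$ with a correct decision. By (6), these conditions fail with probability $e^{-\Omega(\sqrt k)}$. By Hoeffding's inequality, a correct decision is rejected with probability $e^{-\Omega(k)}$. So phase 4 occurs with probability $e^{-\Omega(\sqrt k)}$. It lasts $O(k^3)$ uses and fails with probability $e^{-\Omega(k^2)}$.

Since $\ell=(1+\delta)k/C_0+O(\sqrt k)$, we obtain

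$$\mathbb E[T]\le\ell g(\rho)+\beta k+o(k)=k/R+o(k).$$

When $b$ is sent in phase 3, the likelihood ratio has mean one. Markov's inequality gives

$$P_e\le e^{-(C_1-\delta)\beta k}+e^{-\Omega(k^2)}.$$

Hence $R$ is achievable and $E(R)\ge(C_1-\delta)\beta R$. Letting $\delta\to0$ gives $E(R)\ge C_1(1-R/C^*)$. Theorem 1 supplies the converses. ∎

*Remark 1.* The supremum in (1) includes short blocks. Precede the channel above by $n_0$ uses in which the state is $a$ and the input is ignored. The conclusions of Theorem 2 are unchanged, and (7) gives $\sup_nI_n/n\le\bar I+O(n_0^{-1/2})$. So (1) becomes false if $T$ is restricted to be deterministic.

## Conclusion

For finite alphabets, variable-length codes can exceed the directed information rate by any factor below two, and by no larger factor. For positive channels, one construction attains the extreme capacity and the extreme error exponent at every rate. No excess occurs for stationary input-independent states or for time-invariant finite-state channels, whose variable-length capacities are harmonic means.

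## Appendix A: A Lower Bound by Probing

A *$\delta$-scheme* consists of a probe with outcome $Z$, a rate $\hat R(Z)\in[0,\log|\mathcal Y|]$, and, for each $z$ and $n$, a feedback code of length $n$ with $\lceil e^{n\hat R(z)}\rceil$ messages. The code is used directly after the probe. Its error probability $\varepsilon_n(z)$ given $Z=z$ must satisfy $\mathbb E[\limsup_n\varepsilon_n(Z)]\le\delta$.

**Lemma 2.** *Suppose that a sequence of $\delta$-schemes with $\delta\to0$ has rates converging in law to $\Gamma$. Then $C_{\rm VL}\ge1/\mathbb E[1/\Gamma]$ and $\liminf I_n/n\ge\mathbb E[\Gamma]$.*

*Proof.* Let $L$ bound the length of the probe. Follow the probe by the code of length $n-L$ with a uniform message. For each value of $\zeta$ this is a random code function. Fano's inequality given $Z$ yields

$$I_n\ge(n-L)\,\mathbb E[\hat R\,(1-\varepsilon_{n-L}(Z))]-\log2 .$$

Thus $\liminf I_n/n\ge\mathbb E[\hat R]-\delta\log|\mathcal Y|$, which proves the second claim.

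For the first claim, assume $\mathbb E[1/\Gamma]<\infty$ and fix $\gamma>0$. After the probe, stop with an arbitrary decision if $\hat R<\gamma$. Otherwise use the best $M$ messages of the code of length $\lceil k/\hat R\rceil$. As $k\to\infty$,

$$\limsup\frac{\mathbb E[T]}k\le\mathbb E\Big[\frac1{\hat R\vee\gamma}\Big],\qquad\limsup P_e\le\delta+\mathbb P\{\hat R<\gamma\}.$$

As $\delta\to0$, the right sides have upper limits at most $\mathbb E[1/\Gamma]$ and $\mathbb P\{\Gamma\le\gamma\}$. The latter vanishes with $\gamma$. A sufficiently slow diagonal choice gives codes for all large $M$ with $T\le k^2$, mean length $\bar t\le k\mathbb E[1/\Gamma]+o(k)$, and $P_e\le\bar e$ for some positive $\bar e\to0$.

It remains to remove the shared randomness. By averaging, some value of $\zeta$ satisfies

$$\mathbb E[T|\zeta]/\bar t+\mathbb P\{\hat W\ne W|\zeta\}/\sqrt{\bar e}\le1+\sqrt{\bar e}.$$

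Fixing this value gives the required VLCs. ∎

## Appendix B: Proof of Theorem 3

A *test* consists of a length $m$, a positive rational law $q$ on code functions of length $m$, and a positive rational kernel $\kappa(f|y^m)$. Number the tests $j=1,2,\dots$. For test $j$ and $F\sim q$, define

$$i_j(f,y^m)=\log\frac{\kappa(f|y^m)}{q(f)},\qquad\phi_j(s^m)=\frac1m\mathbb E[i_j(F,Y^m)|S^m=s^m],\qquad r_j(\theta)=\mathbb E_\theta[\phi_j(S^m)].$$

We call $i_j$ the *score*. For any joint law with $F\sim q$ we have $I(F;Y^m)\ge\mathbb E[i_j]$, with equality if $\kappa$ is the posterior. By approximation, $c(\theta)=\sup_jr_j(\theta)$. In particular, $c$ is measurable.

*Converse.* First, $I(F;Y^n)\le I(F;Y^n|\Theta)\le n\mathbb E[c(\Theta)]$, so $\bar I\le\mathbb E[c(\Theta)]$.

Now fix an ergodic component $\theta$. We claim that, uniformly over encoders and stopping times $T'\le n$,

$$I_\theta(W;Y^{T'})\le c(\theta)\,\mathbb E_\theta[T']+o(n). \tag{8}$$

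Fix a test $j$ and a residue $u$ modulo $m$. Run the encoder up to time $T'$. Then apply an independent code function $F_t\sim q$ on every block $(t,t+m]$ with $t\equiv u$ and $T'\le t\le n-m$. Send a fixed letter at the remaining times. Given $Y^{T'}$, the $F_t$ are still independent with law $q$. Hence

$$
\begin{aligned}
nc(\theta)&\ge I_\theta(W,(F_t);Y^n)\ge I_\theta(W;Y^{T'})+I_\theta((F_t);Y^n|Y^{T'})\\
&\ge I_\theta(W;Y^{T'})+m\,\mathbb E_\theta\Big[\sum_{t\equiv u,\ T'\le t\le n-m}\phi_j(S_{t+1}^{t+m})\Big].
\end{aligned}
$$

The last step bounds the information in each block by its mean score, and evaluates that mean by conditioning on the states.

Average over $u$. By Birkhoff's theorem and bounded convergence,

$$\mathbb E_\theta\max_{t\le n}\Big|\sum_{r=0}^{t-1}\big(\phi_j(S_{r+1}^{r+m})-r_j(\theta)\big)\Big|=o(n).$$

So $nc(\theta)\ge I_\theta(W;Y^{T'})+r_j(\theta)(n-\mathbb E_\theta[T'])-o(n)$. Since $r_j(\theta)$ can be arbitrarily close to $c(\theta)$, (8) follows.

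Take codes achieving $R>0$. Pass to a subsequence on which the conditional error probability $P_e(\theta)$ tends to zero for almost every $\theta$. Fix $L>0$, and apply (8) with $n=\lceil Lk\rceil$ and $T'=T\wedge n$. Fano's and Markov's inequalities give

$$k\Big(1-P_e(\theta)-\frac{\mathbb E_\theta[T]}{Lk}\Big)\le c(\theta)\mathbb E_\theta[T]+o(k).$$

Let $k\to\infty$ and then $L\to\infty$ to get $\liminf\mathbb E_\theta[T]/k\ge1/c(\theta)$. By Fatou's lemma, $1/R\ge\mathbb E[1/c(\Theta)]$.

*Achievability.* A *run* of test $j$ of length $n$ splits an interval of length $n$ into $m$ nearly equal parts, indexed by the residues $u$ modulo $m$. Part $u$ is filled with blocks $(t,t+m]$, $t\equiv u$, each using an independent code function with law $q$. Leftover times carry a fixed letter. The score of the run is the sum of the block scores.

If the run starts at a time $O(n)$, its score divided by $n$ tends to $r_j(\Theta)$ in probability. Indeed, the block scores are bounded and are independent given the states. By Birkhoff's theorem for the $m$-th power of the shift, the averages of $\phi_j$ along each residue class converge almost surely, and the mean of these $m$ limits is $r_j(\Theta)$.

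As a probe, perform consecutive runs of tests $1,\dots,j_0$, each of length $L$, with the code functions as shared randomness. Let $\hat\jmath$ be the test with the largest normalized score $\hat r$. For $j_0$ and then $L$ large, with probability at least $1-\delta$,

$$|\hat r-r_{\hat\jmath}(\Theta)|\le\delta\quad\text{and}\quad|\hat r-c(\Theta)|\le\delta. \tag{9}$$

Set $\hat R=(\hat r-2\delta)^+\wedge\log|\mathcal Y|$. Give each message an independent run of test $\hat\jmath$ of length $n$, and decode to the largest score.

For a wrong message, the exponential of the score has mean one given the outputs, because $\sum_fq(f)e^{i_j(f,y^m)}=1$. So the probability that some wrong message scores at least $n(\hat R+\delta/2)$ is at most $e^{-n\delta/2}$. If $\hat R>0$ and (9) holds, the normalized score of the true message has a limit of at least $\hat R+\delta$. If $\hat R=0$, there is only one message.

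Fixing the best codebook for each $z$ and $n$ thus gives a $\delta$-scheme. Its rate tends to $c(\Theta)$ in law as $\delta\to0$. Lemma 2 gives both equalities in the theorem, and Jensen's inequality gives the inequality. ∎

## Appendix C: Proof of Theorem 4

*Achievability.* Let $\pi\in\Pi$. Take probes with $\mathbb P\{S_{\tau+1}\notin\hat B\}\le\delta$ for which the law of $\hat B$ tends to $\pi$ as $\delta\to0$. After the probe, use reliable codes of rate $(C(\hat B)-\delta)^+$ for the uniform law on $\hat B$. Their error probability tends to zero from every state of $\hat B$, so this is a $\delta$-scheme. By Lemma 2 and Jensen's inequality, both $C_{\rm VL}$ and $\bar I$ are at least $1/\mathbb E_\pi[1/C(B)]$.

*Converse.* Let $\mu_t$ be the law of $S_t$ given $(W,Y^{t-1})$, and define

$$c_\delta(\mu)=\max\{C(B):\mu(B)>1-\delta\},\qquad0<\delta<1.$$

The next lemma is proved in Appendix D.

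**Lemma 3.** *For all $\delta\in(0,1)$ and $\epsilon>0$, uniformly over message sets and encoders,*

$$\mathbb P\Big\{k-h_t\le\sum_{r=1}^tc_\delta(\mu_r)+\epsilon n\ \text{ for all }t\le n\Big\}\to1\qquad(n\to\infty).$$

Take codes achieving $R>0$. By (4), $h_T/k\to0$ in probability. Also $\limsup\mathbb P\{T>Lk\}\le1/(LR)$. Apply Lemma 3 with $n=\lceil Lk\rceil$ and $\epsilon=\delta/(4L)$, and let $L\to\infty$. This gives

$$\mathbb P\Big\{\sum_{r=1}^Tc_\delta(\mu_r)\ge(1-\delta)k\Big\}\to1. \tag{10}$$

We turn each code into a probe. The terminals share $W$ and an independent level $\Xi$, uniform on $(0,(1-\delta)k]$. They run the encoder and look for the first $t\le T$ with $\sum_{r\le t}c_\delta(\mu_r)\ge\Xi$.

Let $\mathcal H$ be the event that such a $t$ exists. On $\mathcal H$, stop at $\tau=t-1$, and let $\hat B$ attain the maximum in $c_\delta(\mu_t)$. Otherwise stop at $T$ and put $\hat B=\mathcal S$. This is a stopping time, because $(W,Y^{t-1})$ determines both $\mu_t$ and the event $\{t\le T\}$. Only finitely many intervals of values of $\Xi$ need to be distinguished, so the shared randomness can be taken finite-valued.

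By construction $\mathbb P\{S_{\tau+1}\notin\hat B\}\le\delta$, and $\mathbb P(\mathcal H)\to1$ by (10). Given $(W,Y^T)$, an index $t\le T$ is selected with probability at most $c_\delta(\mu_t)/((1-\delta)k)$. Hence, for every $\gamma>0$,

$$\mathbb E\Big[\frac1{C(\hat B)\vee\gamma}\Big]\le\frac{\mathbb E[T]}{(1-\delta)k}+\frac{\mathbb P(\mathcal H^c)}\gamma .$$

Let $k\to\infty$ with $\delta\to0$ slowly, and pass to a subsequence on which the law of $\hat B$ converges to some $\pi\in\Pi$. Letting $\gamma\to0$ gives $\mathbb E_\pi[1/C(B)]\le1/R$. ∎

## Appendix D: Proof of Lemma 3

Write $P_s(y^n\|x^n)$ for the channel law from state $s$, and $P_\mu=\sum_s\mu(s)P_s$. Put $\bar P=\max_sP_s$. This function is submultiplicative under concatenation. On words of length $n$ it is either zero or lies in $[\lambda^n,1]$, where $\lambda$ is now the least positive entry of $K$.

Let $p(y|x,\mu)=P_\mu(y\|x)$. Let $\Omega$ be the compact space of sequences $(\mu_t,x_t,y_t)_{t\ge1}$, with $\mu_1$ arbitrary, that obey Bayes' rule:

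$$p(y_t|x_t,\mu_t)\,\mu_{t+1}(s')=\sum_s\mu_t(s)K(y_t,s'|x_t,s).$$

Let $\vartheta$ be the shift on $\Omega$, and put $A_tf=\frac1t\sum_{r=0}^{t-1}f\circ\vartheta^r$. We regard $c_\delta$ as a function on $\Omega$ through $\mu_1$.

Call a law $\nu$ on $\Omega$ *consistent* if, for each $t$, the law of $Y_t$ given $(\mu^t,X^t,Y^{t-1})$ is $p(\cdot|X_t,\mu_t)$. Every encoder induces a consistent law. Consistency is equivalent to $\int\psi\,d\nu=0$ for all $\psi$ in the countable family $\Psi$ of functions

$$\psi=\varphi(\mu^t,x^t,y^{t-1})\big(\mathbb 1\{y_t=y\}-p(y|x_t,\mu_t)\big),$$

where $t\ge1$, $y\in\mathcal Y$, and $\varphi$ ranges over a countable dense set of continuous functions. Under a consistent law, the variables $\psi\circ\vartheta^r$ are bounded martingale differences, and almost surely $\bar P$ is positive on every subword.

Let $\mathcal F$ be the countable family of continuous functions

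$$f=\frac1m\log\frac{\bar P(y^m\|x^m)\vee\lambda^m}{G(y^m)},$$

where $m\ge1$ and $G$ is a positive rational law on $\mathcal Y^m$.

*Step 1: stationary laws.* We show that every stationary consistent $\nu$ satisfies

$$\inf_{f\in\mathcal F}\int f\,d\nu\le\int C(\operatorname{supp}\mu_1)\,d\nu. \tag{11}$$

Taking $G$ close to the law of $Y^m$ shows that the left side is at most

$$\mathcal I(\nu):=\lim_m\frac1m\Big(H_\nu(Y^m)+\mathbb E_\nu\log\bar P(Y^m\|X^m)\Big).$$

Since $A_t\psi\to0$ almost surely for each $\psi\in\Psi$, almost every ergodic component of $\nu$ is consistent. The entropy rate of a stationary finite-alphabet process is the average of the entropy rates of its ergodic components [19]. The same holds for the second term of $\mathcal I$ by bounded convergence. So it suffices to prove $C(B)\ge\mathcal I(\nu)$ when $\nu$ is ergodic and $\nu\{\operatorname{supp}\mu_1=B\}>0$.

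Given $\mu_1=\mu$, the later beliefs are almost surely determined by the inputs and outputs. The conditional law of $(X^n,Y^n)$ is therefore $q_\mu(x^n\|y^{n-1})P_\mu(y^n\|x^n)$ for a causal input law $q_\mu$.

Define a law $\tilde\nu$ as follows. Draw $\mu$ from the $\nu$-law of $\mu_1$ conditioned on having support $B$. Then apply $q_\mu$ to the channel started from the uniform law $u$ on $B$. Because $P_u\le P_\mu/\min_{s\in B}\mu(s)$, the law of $(X^\infty,Y^\infty)$ under $\tilde\nu$ is absolutely continuous with respect to its law under $\nu$.

By Kingman's subadditive ergodic theorem and the Shannon–McMillan–Breiman theorem,

$$\frac1n\log\frac{\bar P(Y^n\|X^n)}{\nu(Y^n)}\to\mathcal I(\nu)$$

almost surely under $\nu$, and hence under $\tilde\nu$. The nonnegative $\nu$-martingale $\tilde\nu(Y^n)/\nu(Y^n)$ is likewise almost surely bounded under both laws. Moreover,

$$\mathbb E_{\tilde\nu}\Big[\frac{\bar P(Y^n\|X^n)}{P_u(Y^n\|X^n)}\Big]\le\sum_s\mathbb E_{\tilde\nu}\Big[\frac{P_s(Y^n\|X^n)}{P_u(Y^n\|X^n)}\Big]\le|\mathcal S|.$$

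It follows that for each $\gamma>0$, with $\tilde\nu$-probability tending to one,

$$\imath_n:=\log\frac{P_u(Y^n\|X^n)}{\tilde\nu(Y^n)}\ge n(\mathcal I(\nu)-\gamma).$$

Here $\imath_n$ is the information density between a random code function and $Y^n$, for the channel started from $u$. Shannon's bound [20] gives a code with $M$ messages and error probability at most $\tilde\nu\{\imath_n\le\log M+n\gamma\}+e^{-n\gamma}$. Thus $C(B)\ge\mathcal I(\nu)$, which proves (11).

*Step 2: compactness.* There exist finite nonempty sets $\mathcal F_0\subset\mathcal F$ and $\Psi_0\subset\Psi$, and numbers $\eta>0$ and $t_0$, such that at every point of $\Omega$ and for every $t\ge t_0$,

$$\max_{\psi\in\Psi_0}|A_t\psi|\le\eta\quad\Longrightarrow\quad\min_{f\in\mathcal F_0}A_tf\le A_tc_\delta+\epsilon/3. \tag{12}$$

Otherwise, choose counterexamples as $\mathcal F_0\uparrow\mathcal F$, $\Psi_0\uparrow\Psi$, $\eta\to0$ and $t_0\to\infty$. A subsequence of their empirical measures converges weakly to a stationary consistent law $\nu$. The function $c_\delta$ is bounded and lower semicontinuous, because the condition $\mu(B)>1-\delta$ is open. Therefore $\int f\,d\nu\ge\int c_\delta\,d\nu+\epsilon/3$ for every $f\in\mathcal F$. Since $c_\delta(\mu)\ge C(\operatorname{supp}\mu)$, this contradicts (11).

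*Step 3: codes.* Fix $f\in\mathcal F_0$, with parameters $m$ and $G$. For $0\le j<m$, let $G_j$ be the law of $j$ uniform output letters followed by independent blocks with law $G$. Under any encoder, $G_j(Y^t)/P(Y^t)$ is a nonnegative supermartingale starting at one. By the maximal inequality, it stays below $e^{\epsilon n/3}$ for all $t$, except with probability at most $e^{-\epsilon n/3}$. On that event,

$$k-h_t=\log\frac{P(Y^t|W)}{P(Y^t)}\le\log\frac{\bar P(Y^t\|X^t)}{G_j(Y^t)}+\frac{\epsilon n}3 .$$

Bound $\bar P$ by its product over the complete blocks of $G_j$, and average over $j$. With probability tending to one, for all $t$ and all $f\in\mathcal F_0$,

$$k-h_t\le tA_tf+\epsilon n/3+O(1), \tag{13}$$

where the constant depends only on $\mathcal F_0$ and the channel.

By Azuma's inequality and a union bound, the premise of (12) holds for all $t\ge\sqrt n$ with probability tending to one. For $\sqrt n\le t\le n$ and $n$ large, (12) and (13) give the inequality of the lemma. For $t<\sqrt n$ it follows from (13) alone, since $f$ is bounded. None of these estimates depends on the encoder. ∎
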